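\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\nn}{\mathfrak{n}}

\begin{document}

\title{On the worst-case decay of the inverse of Kronecker sums\\
of banded symmetric matrices with prescribed spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entries of the inverse of $S=M_1\otimes I+I\otimes M_2$, with $M_1,M_2$ real, symmetric and banded, decay with two index distances $p$ and $q$. We study the largest value that an entry can take when the spectra of $M_1$ and $M_2$ lie in given compact sets. For arbitrary sets that make $S$ positive definite, including the spectra themselves, we obtain upper and lower bounds on this value whose ratio is smaller than $7$, and is $1+O(1/N)$ for a computable parameter $N$. For two fixed intervals the bounds are explicit up to the solution of one scalar equation, and they give the exact asymptotic constant as $\min\{p,q\}^2/\max\{p,q\}\to\infty$. We also find the sharp order of decay for indefinite $S$, when the sets are finite unions of intervals that keep $S$ nonsingular and $p,q$ are comparable. For any number of positive definite summands we give a variational formula that is accurate within a factor $e$.
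\end{abstract}

\section{Introduction}
Let $M_1,M_2$ be real symmetric matrices with bandwidths $b_1,b_2\ge1$, and let
\begin{equation}\label{eq:S}
S=M_1\otimes I+I\otimes M_2 .
\end{equation}
Separable differential operators on tensor grids lead to such matrices, and so do Lyapunov and Sylvester equations. To a position $(k,t)$ in $S$, where $e_k=e_\ell\otimes e_m$ and $e_t=e_i\otimes e_j$, we attach the distances
\[
p=\lceil |\ell-i|/b_1\rceil,\qquad q=\lceil |m-j|/b_2\rceil .
\]
Fix disjoint compact sets $E,F\subset\RR$. We denote by $W=W(p,q;E,F)$ the supremum of $|(S^{-1})_{k,t}|$ over all matrices with
\[
{\rm spec}(M_1)\subset E,\qquad {\rm spec}(-M_2)\subset F,
\]
and all positions with distances $p,q$. Thus $W$ is the best decay bound that this spectral information allows.

Demko, Moss and Smith \cite{DMS} derived exponential decay for inverses of banded matrices from the best polynomial approximation of $1/x$. Their bound involves only $|k-t|$. Canuto, Simoncini and Verani \cite{CSV} brought in the two grid directions by writing the entry as an integral of two resolvents along the imaginary axis and applying an estimate of Freund \cite{Fr}. For $M_1=M_2$ tridiagonal, with extreme eigenvalues $0<\lambda<\Lambda$, and $p,q\ge1$, their main result \cite[Proposition 2.2]{CSV} is
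\begin{equation}\label{eq:CSV}
|(S^{-1})_{k,t}|\le\frac{32}{\pi(\Lambda-\lambda)^2}\int_{-\infty}^{\infty}\frac{R^{6-p-q}}{(R^2-1)^4}\dd\omega,
\qquad
R+\frac1R=2\,\frac{|\lambda+\imath\omega|+|\Lambda+\imath\omega|}{\Lambda-\lambda},
\end{equation}
with $R>1$. They also treat wider bands and $M_1\ne M_2$. Benzi and Simoncini \cite{BS} obtained bounds for other functions of $S$, and for more summands, through the matrix exponential. Palitta and Simoncini \cite{PS} use (\ref{eq:CSV}) for Lyapunov equations with banded data. All of these are upper bounds that depend on the spectra only through the extreme eigenvalues. Finer spectral information has been used for a single banded matrix in \cite{FSS,BR}.

Our main result, Proposition \ref{prop:main}, estimates $W$ from both sides for all compact sets with $\max F<\min E$. For $p,q\ge1$, unless the sets have so few points that $W=0$, it states that
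\begin{equation}\label{eq:main}
\frac{\delta\,H(\sigma)}{\sqrt{2\pi(N+5)}}\;\le\;W\;\le\;\frac{\delta\,H(\sigma)}{\sqrt{\max\{1,\,2\pi(N-2)\}}}.
\end{equation}
Here $H(\sigma)$ is the product of the errors of best approximation of $1/(x-\sigma)$ on $E$ and on $F$, by polynomials of degree less than $p$ and $q$ respectively. The shift $\sigma$ minimizes $H$ between the two sets, $\delta$ is its distance from $E\cup F$, and $N$ is read off from the two best approximants. The two sides of (\ref{eq:main}) always differ by a factor smaller than $7$, and their ratio is $\sqrt{(N+5)/(N-2)}$ for $N\ge3$. When $p=0$ or $q=0$ we determine $W$ exactly. Since $E$ and $F$ may be finite, the result shows how much can be gained from knowing all the eigenvalues. Example \ref{ex:int} has a worst case of at most $e^{-n/6}$, whereas the extreme eigenvalues allow entries of order $n^{-1/4}e^{-2\sqrt n}$.

Several ingredients come from earlier work. The integral representation is that of \cite{CSV}, moved to the line ${\rm Re}\,z=\sigma$. The resulting direction-dependent rates are well known for the constant coefficient lattice Green function; see \cite{MS}. Worst-case examples supported on alternation points are familiar from the conjugate gradient method \cite{Gr}, and we turn them into matrices by the classical reconstruction of a Jacobi matrix \cite{dBG}. The lower bound for the integral adapts a contour argument of Tang \cite{Ta}. Our upper and lower bounds match on arbitrary sets because the same best approximants control both of them, through an interlacing property.

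Section \ref{sec:main} proves (\ref{eq:main}). Section \ref{sec:int} makes it explicit for intervals and compares it with (\ref{eq:CSV}). Section \ref{sec:gen} deals with indefinite matrices and with more than two summands.

\section{Worst-case decay of the inverse of $S$ for arbitrary spectra}\label{sec:main}
By the spectral theorem, $f(M_1)_{\ell i}=\int f\dd\mu$ for a real measure $\mu$ on $E$. Its total variation is at most one, by the Cauchy--Schwarz inequality. It annihilates the polynomials of degree less than $p$, because $M_1^r$ has bandwidth $rb_1$. Let ${\cal A}_p(E)$ be the set of all real measures on $E$ with these two properties. In the same way $-M_2$ gives a measure $\nu\in{\cal A}_q(F)$, and
\[
(S^{-1})_{k,t}=L(\mu,\nu):=\iint\frac{{\rm d}\mu(x)\dd\nu(y)}{x-y}.
\]
If $E$ has at most $p$ points then $\mu=0$. We therefore assume throughout that $E$ has more than $p$ points and that $F$ has more than $q$ points.

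The letters $X$ and $Y$ denote subsets of $E$ and $F$ with exactly $p+1$ and $q+1$ points. Put
\[
A_X(z)=\prod_{x\in X}(z-x),\qquad
\frac1{\gamma_X}=\sum_{x\in X}\frac1{|A_X'(x)|},\qquad
\int f\dd\mu_X=\gamma_X\sum_{x\in X}\frac{f(x)}{A_X'(x)} .
\]
The last sum is the divided difference of $f$ on $X$, so $\mu_X\in{\cal A}_p(E)$. For real continuous $f$, the alternation theorem \cite[Chapter 3]{Ch} gives
\begin{equation}\label{eq:alt}
{\cal E}_p(f;E):=\min_{\deg P<p}\ \max_E|f-P|=\max_X\Big|\int f\dd\mu_X\Big| ,
\end{equation}
where $P=0$ if $p=0$. We first reduce the matrix problem to a choice of nodes.

\begin{proposition}\label{prop:exact}
We have
\[
W=\max_{\mu\in{\cal A}_p(E),\ \nu\in{\cal A}_q(F)}|L(\mu,\nu)|=\max_{X,Y}|L(\mu_X,\mu_Y)| .
\]
This value is attained for every choice of orders, bandwidths and position with distances $p,q$. If $\max F<\min E$, some maximizing pair satisfies $\min X=\min E$ and $\max Y=\max F$.
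\end{proposition}

\begin{proof}
The maximum over measures exists by weak$^*$ compactness, and it is at least $W$. For fixed $\nu$, let $f(x)=\int(x-y)^{-1}\dd\nu(y)$. Then $|L(\mu,\nu)|\le{\cal E}_p(f;E)$, so by (\ref{eq:alt}) we can replace $\mu$ by some $\mu_X$ without decreasing $|L|$. We then replace $\nu$ by some $\mu_Y$. Hence the two maxima coincide.

Let $\pi_0=1,\pi_1,\dots,\pi_p$ be the orthonormal polynomials of the probability measure $|\mu_X|$. Multiplication by $x$ is represented in this basis by a symmetric tridiagonal matrix $T$ with spectrum $X$. The sign of $\mu_X$ is a unit vector of $L^2(|\mu_X|)$ orthogonal to $\pi_0,\dots,\pi_{p-1}$, so it equals $\pm\pi_p$. Therefore $f(T)_{p+1,1}=\pm\int f\dd\mu_X$. Suppose, say, that $\ell\ge i$. Place $T$ in the rows and columns $i,i+b_1,\dots,i+(p-1)b_1,\ell$ of $M_1$ (only $i$ if $p=0$), and fill the rest of the diagonal with points of $E$. Build $-M_2$ from $Y$ in the same way. Then $|(S^{-1})_{k,t}|=|L(\mu_X,\mu_Y)|$.

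Finally, let $\max F<\min E$. For $\nu=\mu_Y$ we have $f=\gamma_Y/A_Y$, which is completely monotonic to the right of $F$. By the Hermite--Genocchi formula, the modulus of its divided difference does not decrease when the smallest node of $X$ is moved to $\min E$. Neither does $\gamma_X$, since no distance between nodes decreases. The argument for $Y$ is symmetric.
\end{proof}

If $E$ is the spectrum of a given matrix, filling the diagonal with its unused eigenvalues makes $M_1$ isospectral to it. If $F=-E$, then $W$ is also attained with $M_1=M_2$, by taking the direct sum of the two extremal matrices.

The remaining estimates are expressed through the quantity
\begin{equation}\label{eq:G}
G_p(\sigma;E):={\cal E}_p\Big(\frac1{x-\sigma};E\Big)=\max_X\frac{\gamma_X}{|A_X(\sigma)|},\qquad\sigma\in\RR\setminus E .
\end{equation}
The second equality holds because the Cauchy transform $C_\mu(z)=\int(x-z)^{-1}\dd\mu(x)$ of $\mu_X$ is $-\gamma_X/A_X(z)$. A set $X$ attaining the maximum in (\ref{eq:G}) is called \emph{extremal} at $\sigma$. When $\max F<\min E$, Proposition \ref{prop:exact} already gives
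\begin{equation}\label{eq:axes}
W=G_p(\max F;E)\quad\mbox{if }q=0,\qquad W=G_q(\min E;F)\quad\mbox{if }p=0 .
\end{equation}

From now on $p,q\ge1$. Let $P$ be the best approximant in (\ref{eq:G}), and write
\[
Q(x)=1-(x-\sigma)P(x)=\prod_{r=1}^p\big(1-u_r(x-\sigma)\big),\qquad
Z_p(\sigma;E)=\sum_{r=1}^pu_r^2=P(\sigma)^2+2P'(\sigma),
\]
where a drop in the degree of $Q$ corresponds to a vanishing $u_r$. For real $\sigma\notin E\cup F$ we define
\begin{equation}\label{eq:HN}
H(\sigma)=G_p(\sigma;E)\,G_q(\sigma;F),\quad
\delta={\rm dist}(\sigma,E\cup F),\quad
N=\delta^2\big(Z_p(\sigma;E)+Z_q(\sigma;F)\big).
\end{equation}

\begin{proposition}\label{prop:one}
Let $\sigma\in\RR\setminus(E\cup F)$.

i) Let $X$ be extremal at $\sigma$, and let $v_0>\dots>v_p$ be the numbers $1/(x-\sigma)$, $x\in X$. The $u_r$ are real and, suitably ordered, they satisfy $v_0>u_1>v_1>\dots>u_p>v_p$.

ii) For all $\mu\in{\cal A}_p(E)$, $\nu\in{\cal A}_q(F)$ and $\omega\in\RR$,
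\[
|C_\mu(\sigma+\imath\omega)\,C_\nu(\sigma+\imath\omega)|\le H(\sigma)\,(1+\omega^2/\delta^2)^{-N/2}.
\]
\end{proposition}

\begin{proof}
i) The error $\Delta(x)=Q(x)/(x-\sigma)$ satisfies $|\int\Delta\dd\mu_X|=\max_E|\Delta|>0$. Hence $\Delta A_X'$ is nonzero and has constant sign on $X$. For $x\in X$ and $v=1/(x-\sigma)$,
\[
\Delta(x)=v^{1-p}\prod_{r=1}^p(v-u_r),\qquad
A_X'(x)=\frac{(-1)^p\,v^{1-p}}{v_0\cdots v_p}\prod_{v_r\ne v}(v-v_r).
\]
Thus the real polynomial $\prod_r(v-u_r)$ alternates in sign at $v_0,\dots,v_p$, which proves i).

ii) Let $z=\sigma+\imath\omega$. The polynomial $(Q(x)-Q(z))/(x-z)$ has degree less than $p$ in $x$, so
\[
Q(z)C_\mu(z)=\int\frac{Q(x)}{x-z}\dd\mu(x).
\]
Since $|x-z|\ge|x-\sigma|$, the right-hand side has modulus at most $G_p(\sigma;E)$. By i) we have $\delta^2u_r^2\le1$, and Bernoulli's inequality gives
\[
|Q(z)|^2=\prod_r(1+\omega^2u_r^2)\ge(1+\omega^2/\delta^2)^{\delta^2Z_p(\sigma;E)} .
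\]
The same estimates hold for $\nu$, and we multiply the two resulting bounds.
\end{proof}

We next choose the shift. A \emph{separating gap} is a bounded component of $\RR\setminus(E\cup F)$ with one endpoint in $E$ and the other in $F$. Extremal sets need not be unique, so $H$ need not be differentiable. The following statement replaces the equation $H'(\sigma)=0$.

\begin{proposition}\label{prop:shift}
On a separating gap, $\log H$ is strictly convex and has a unique minimizer $\sigma$. There are sets $X,Y$, extremal at $\sigma$, for which
\[
s(X,Y):=\sum_{x\in X\cup Y}\frac\delta{x-\sigma}
\]
satisfies $|s(X,Y)|\le1$. If $\max F<\min E$, they can be chosen with $|s(X,Y)|\le1/2$.
\end{proposition}

\begin{proof}
By (\ref{eq:G}), $\log H$ is the pointwise maximum of the strictly convex functions $\psi_{X,Y}=\log(\gamma_X\gamma_Y/|A_XA_Y|)$. It tends to infinity at both ends of the gap, since these can be taken as nodes. This proves the first assertion.

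Let $\sigma_n\downarrow\sigma$, and let $X_n,Y_n$ be extremal at $\sigma_n$. Then
\[
\psi_{X_n,Y_n}(\sigma_n)=\log H(\sigma_n)\ge\log H(\sigma)\ge\psi_{X_n,Y_n}(\sigma),
\]
so $\psi_{X_n,Y_n}'(\sigma_n)\ge0$ by convexity. The nodes converge along a subsequence. They do not coalesce, because $\gamma_{X_n}$ and $\gamma_{Y_n}$ stay away from zero by (\ref{eq:G}). The limit pair $X,Y$ is extremal at $\sigma$, and $s(X,Y)=\delta\psi_{X,Y}'(\sigma)\ge0$. Approaching $\sigma$ from the left gives an extremal pair with $s(X',Y')\le0$.

By interlacing, $\sum_rv_r-\sum_ru_r\in(v_p,v_0)$ for every extremal subset of $E$, and the $u_r$ do not depend on the subset. Therefore $\delta\sum_rv_r$ ranges in an interval of length $2$. It ranges in an interval of length $1$ if $E$ lies on one side of $\sigma$. The same holds for $F$. Thus consecutive terms of the list $s(X,Y)$, $s(X',Y)$, $s(X',Y')$ differ by at most $2$, and by at most $1$ if $\max F<\min E$. The list starts with a nonnegative number and ends with a nonpositive one, so one of its terms satisfies the required bound.
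\end{proof}

For a real vector $c$ with at least two nonzero components, let
\[
D(c)=\frac1{2\pi}\int_{-\infty}^\infty\prod_r\frac1{1-\imath\omega c_r}\dd\omega .
\]
By Fourier inversion, $D(c)$ is the density at zero of $\sum_rc_r\xi_r$, where the $\xi_r$ are independent exponential random variables with mean one. In particular,
\begin{equation}\label{eq:Dup}
0\le D(c)\le\frac1{\max_r|c_r|},\qquad D(c)=\theta D(\theta c)\quad(\theta>0).
\end{equation}
We also need a lower bound, which is proved in the Appendix.

\begin{proposition}\label{prop:D}
If $|c_r|\le1$ for all $r$, $|\sum_rc_r|\le1/2$ and $V:=\sum_rc_r^2\ge1$, then
\[
D(c)\ge\frac1{\sqrt{2\pi(V+3)}} .
\]
\end{proposition}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $p,q\ge1$. Let $E,F\subset\RR$ be compact sets with $\max F<\min E$, having more than $p$ and $q$ points respectively. Let $\sigma$ minimize $H$ on $(\max F,\min E)$, and let $\delta,N$ be as in (\ref{eq:HN}). Then
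\[
\frac{\delta\,H(\sigma)}{\sqrt{2\pi(N+5)}}\le W\le\frac{\delta\,H(\sigma)}{\sqrt{\max\{1,\,2\pi(N-2)\}}}.
\]
The ratio of the upper bound to the lower bound is at most $\sqrt{1+14\pi}<7$.
\end{proposition}

\begin{proof}
Let $z=\sigma+\imath\omega$. For real $x,y\ne\sigma$, the residue theorem gives
\begin{equation}\label{eq:res}
\frac1{2\pi}\int_{-\infty}^\infty\frac{{\rm d}\omega}{(x-z)(z-y)}=
\begin{cases}1/|x-y|&\mbox{if $\sigma$ lies between $x$ and $y$,}\\0&\mbox{otherwise.}\end{cases}
\end{equation}
Hence $L=L_\sigma$, where
\[
L_\sigma(\mu,\nu):=-\frac1{2\pi}\int_{-\infty}^\infty C_\mu(z)C_\nu(z)\dd\omega .
\]
If $N>2$, we apply Proposition \ref{prop:one} ii), substitute $\omega=\delta\tan\theta$, and use $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$. This yields
\begin{equation}\label{eq:up}
|L_\sigma(\mu,\nu)|\le\frac{\delta H(\sigma)}{2\pi}\int_{-\pi/2}^{\pi/2}(\cos\theta)^{N-2}\dd\theta\le\frac{\delta H(\sigma)}{\sqrt{2\pi(N-2)}}.
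\end{equation}

For any $X,Y$, let $v$ be the vector with components $1/(x-\sigma)$, $x\in X\cup Y$. Since $C_{\mu_X}=-\gamma_X/A_X$, we have
\begin{equation}\label{eq:LD}
|L_\sigma(\mu_X,\mu_Y)|=\frac{\gamma_X\gamma_Y}{|A_X(\sigma)A_Y(\sigma)|}\,D(v).
\end{equation}
The fraction is at most $H(\sigma)$. The maximizing pair of Proposition \ref{prop:exact} contains both ends of the gap, so for this pair $D(v)\le\delta$ by (\ref{eq:Dup}). Thus $W\le\delta H(\sigma)$. Together with (\ref{eq:up}), this proves the upper bound.

For the lower bound, take the extremal pair of Proposition \ref{prop:shift} and put $c=\delta v$. Then $|c_r|\le1$ and $|\sum_rc_r|\le1/2$. The set $X$ contains $\min E$, since otherwise moving its smallest node there would increase $\gamma_X/|A_X(\sigma)|$. Likewise $Y$ contains $\max F$. Hence $V=\sum_rc_r^2\ge1$. By interlacing, the node of $X$ nearest to $\sigma$ contributes at most $1$ to $V$, and the other nodes of $X$ contribute at most $\delta^2Z_p(\sigma;E)$ in total. The same holds for $Y$, so $V\le N+2$. Now (\ref{eq:LD}) and Propositions \ref{prop:exact} and \ref{prop:D} give
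\[
W\ge\delta H(\sigma)D(c)\ge\frac{\delta H(\sigma)}{\sqrt{2\pi(N+5)}} .
\]
The ratio of the two bounds is largest when $2\pi(N-2)=1$, and its square is then $1+14\pi$.
\end{proof}

Evaluating the bounds requires the minimization of a convex function of one variable. Each value of that function comes from two Chebyshev approximation problems, which are linear programs when $E$ and $F$ are finite.

\section{On the decay for spectra in two intervals}\label{sec:int}
Suppose that we only know ${\rm spec}(M_r)\subset[\lambda_r,\Lambda_r]$, where $\lambda_r<\Lambda_r$ and $\lambda_1+\lambda_2>0$. Thus $E=[\lambda_1,\Lambda_1]$ and $F=[-\Lambda_2,-\lambda_2]$. Write $p_1=p$, $p_2=q$, and for $-\lambda_2<\sigma<\lambda_1$ set
\[
[\alpha_1,\beta_1]=[\lambda_1-\sigma,\Lambda_1-\sigma],\qquad
[\alpha_2,\beta_2]=[\lambda_2+\sigma,\Lambda_2+\sigma],\qquad
\rho_r=\frac{\sqrt{\beta_r}-\sqrt{\alpha_r}}{\sqrt{\beta_r}+\sqrt{\alpha_r}} .
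\]

\begin{proposition}\label{prop:int}
Let $p,q\ge1$ and let $E,F$ be the intervals above.

i) The shift of Proposition \ref{prop:main} is the unique solution in $(-\lambda_2,\lambda_1)$ of
\begin{equation}\label{eq:saddle}
\frac1{\alpha_1}+\frac1{\beta_1}+\frac{p-1}{\sqrt{\alpha_1\beta_1}}=\frac1{\alpha_2}+\frac1{\beta_2}+\frac{q-1}{\sqrt{\alpha_2\beta_2}} .
\end{equation}
Moreover $\delta=\min\{\alpha_1,\alpha_2\}$, and
\begin{align*}
H(\sigma)&=\prod_{r=1}^2\frac{\beta_r-\alpha_r}{2\alpha_r\beta_r}\,\rho_r^{\,p_r-1},\\
N&=\delta^2\sum_{r=1}^2\left(\frac{(p_r-1)(\alpha_r+\beta_r)}{2(\alpha_r\beta_r)^{3/2}}
+\frac{2(\alpha_r+\beta_r)^2+(\beta_r-\alpha_r)^2(1-\rho_r^{2p_r-2})}{8(\alpha_r\beta_r)^2}\right).
\end{align*}

ii) If the intervals are fixed and $\min\{p,q\}^2/\max\{p,q\}\to\infty$, then
\[
W=\frac{\delta H(\sigma)}{\sqrt{2\pi N}}\left(1+O\Big(\frac{\max\{p,q\}}{\min\{p,q\}^2}\Big)\right).
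\]
\end{proposition}

\begin{proof}
i) We work on $E$ and drop the subscript $1$; the set $F$ is handled by reflection. We first recall Chebyshev's solution of the problem (\ref{eq:G}). Let
\[
x=\frac{\lambda+\Lambda}2-\frac{\Lambda-\lambda}4\Big(w+\frac1w\Big),\qquad
\Theta=w^{p-1}\frac{w-\rho}{1-\rho w}.
\]
The point $x=\sigma$ corresponds to $w=\rho$. Near this point write $w=e^{-g(x)}$, and let primes denote derivatives in $x$. At $x=\sigma$,
\[
\cosh g=\frac{\alpha+\beta}{\beta-\alpha},\quad
\sinh g=\frac{2\sqrt{\alpha\beta}}{\beta-\alpha},\quad
g'=-\frac1{\sqrt{\alpha\beta}},\quad
g''=-\frac{\alpha+\beta}{2(\alpha\beta)^{3/2}},\quad
\Theta'=\frac{\beta-\alpha}{4\alpha\beta}\rho^{p-1}.
\]
The function $\Theta+1/\Theta$ is invariant under $w\mapsto1/w$, so it is rational in $x$. Its only finite pole is a simple pole at $\sigma$, and it is $O(x^{p-1})$ at infinity. Since $\Theta$ is a Blaschke product of degree $p$, it equioscillates between $\pm2$ at $p+1$ points of $E$. Hence the error of best approximation is $\Theta'(\sigma)(\Theta+1/\Theta)$, and $G_p(\sigma;E)=2\Theta'(\sigma)$. This proves the formula for $H$ at every point of the gap. The equation $(\log H)'=0$ is (\ref{eq:saddle}).

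Next, $x-\sigma$ is a constant multiple of $(w-\rho)(1-\rho w)/w$. So $Q$ is a constant multiple of $w^{-p}(1-\rho w)^2(1+\Theta^2)$, and near $\sigma$
\[
\log Q(x)={\rm const}+(p-1)g(x)+2\log\sinh\frac{g(x)+g(\sigma)}2+\log(1+\Theta^2).
\]
Consequently, with all functions evaluated at $\sigma$,
\[
Z_p(\sigma;E)=-(\log Q)''=-(p-1+\coth g)\,g''+\frac{(g')^2}{2\sinh^2g}-2(\Theta')^2 .
\]
Inserting the values above gives the formula for $N$.

ii) By symmetry we may assume $\alpha_2\le\alpha_1$. Then $\alpha_1\ge(\lambda_1+\lambda_2)/2$, so the left-hand side of (\ref{eq:saddle}) is $O(p)$. It follows that $\sqrt{\alpha_2/\beta_2}\ge c\,(q-1)/p$, where $c>0$ depends only on the intervals. Hence
\[
N\ge\tfrac12(q-1)\sqrt{\alpha_2/\beta_2}\ge\frac{c\,(q-1)^2}{2p},
\]
and the claim follows from Proposition \ref{prop:main}.
\end{proof}

These formulas show when (\ref{eq:CSV}) is sharp. Fix $E=-F=[\lambda,\Lambda]$. The function $\log R(\omega)$ has its minimum at $\omega=0$, where its second derivative is $(\lambda+\Lambda)/(2(\lambda\Lambda)^{3/2})$. By Laplace's method, as $p+q\to\infty$ the right-hand side of (\ref{eq:CSV}) is asymptotic to
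\[
H(0)\,\frac{(\lambda\Lambda)^{3/4}}{\sqrt{\pi(p+q)(\lambda+\Lambda)}} .
\]
For $p=q$ we have $\sigma=0$, and this expression is asymptotic to $W$ by Proposition \ref{prop:int}. So the bound of \cite{CSV} is asymptotically exact for $p=q$, including its constant. In general $(\log H)'(0)=(p-q)/\sqrt{\lambda\Lambda}$, while $(\log H)''=O(p+q)$ on $[-\lambda/2,\lambda/2]$. Therefore
\[
W\le\lambda H(\sigma)\le\lambda H(0)\exp\Big(-c\,\frac{(p-q)^2}{p+q}\Big),\qquad c=c(\lambda,\Lambda)>0 .
\]
For each fixed $\varepsilon>0$, the bound (\ref{eq:CSV}) thus exceeds ours by a factor exponential in $p+q$ in the region $|p-q|\ge\varepsilon(p+q)$.

Even for $p=q$, the interior eigenvalues can change the order of decay.

\begin{example}\label{ex:int}
Let $n$ be even, let $M_1,M_2$ be tridiagonal with eigenvalues $1,2,\dots,n$, and let $p=q=n/2$. Whether we use the spectra or their convex hulls, $\sigma=0$ and $\delta=1$ by symmetry. For $E=-F=[1,n]$, Proposition \ref{prop:int} i) gives $H(0)\sim e^{-2\sqrt n}/4$ and $N\sim\sqrt n/2$. By Proposition \ref{prop:main},
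\[
W\sim\frac{e^{-2\sqrt n}}{4\sqrt\pi\,n^{1/4}} .
\]
No bound based only on the extreme eigenvalues and the distances can be smaller than this value of $W$.

Now let $E=-F=\{1,\dots,n\}$. The discrete Chebyshev polynomial $t_p$ of \cite[Section 2.8]{Sz} satisfies
\[
\sum_{x=0}^{n-1}t_p(x)^2=\frac{(n+p)!}{(2p+1)(n-p-1)!},\qquad|t_p(-1)|=\frac{(n+p)!}{n!}.
\]
Using $t_p(x-1)/t_p(-1)$ as a competitor for $Q$, we obtain
\[
W\le G_p(0;E)^2\le\frac{n-p}{2p+1}\prod_{r=1}^p\Big(1-\frac p{n+r}\Big)\le e^{-p^2/(n+p)}=e^{-n/6}.
\]
\end{example}

\section{More general Kronecker sums}\label{sec:gen}
We first drop the assumption $\max F<\min E$, so that $S$ may be indefinite. Two disjoint compact sets have finitely many separating gaps $I_1,\dots,I_J$. Let $g_E$ be the Green function of the complement of $E$ with pole at infinity, and define $g_F$ in the same way.

We use the following estimate of Christiansen, Simon and Zinchenko \cite[(1.5)--(1.8)]{CSZ}. If $E$ is a finite union of nondegenerate compact intervals and $\sigma\in\RR\setminus E$, then
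\begin{equation}\label{eq:CSZ}
e^{-pg_E(\sigma)}\le\min_{\deg Q\le p,\ Q(\sigma)=1}\ \max_E|Q|\le2e^{{\rm PW}(E,\sigma)}e^{-pg_E(\sigma)} .
\end{equation}
The Parreau--Widom constant ${\rm PW}(E,\sigma)$ is the sum of the finitely many critical values of the Green function with pole at $\sigma$. It is bounded for $\sigma$ in compact subsets of $\RR\setminus E$.

\begin{proposition}\label{prop:indef}
Let $E,F$ be disjoint finite unions of nondegenerate compact intervals, and let
\[
\phi(p,q)=\min_{1\le a\le J}\ \max_{x\in I_a}\big(p\,g_E(x)+q\,g_F(x)\big).
\]
For each $K\ge1$ there are $c,C>0$, depending only on $E,F,K$, such that
\[
c\,\frac{e^{-\phi(p,q)}}{\sqrt{p+q}}\le W\le C\,\frac{e^{-\phi(p,q)}}{\sqrt{p+q}}
\]
whenever $1/K\le p/q\le K$ and $p+q\ge C$.
\end{proposition}

\begin{proof}
Let $\nn=p+q$, $U=pg_E+qg_F$ and $\phi_a=\max_{I_a}U$. Implied constants depend only on $E,F,K$. Let $\sigma_a$ minimize $H$ on $I_a$, and let $\delta_a,N_a$ be given by (\ref{eq:HN}) at $\sigma_a$. We first show that, for large $\nn$,
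\begin{equation}\label{eq:orders}
\delta_a\asymp1,\qquad H(\sigma_a)\asymp e^{-\phi_a},\qquad N_a\asymp\nn .
\end{equation}
Up to an additive constant, $g_E(x)$ is the integral of $\log|x-y|$ against the equilibrium measure of $E$, so it is strictly concave on $I_a$. It vanishes like a square root at the endpoint in $E$ and is smooth at the endpoint in $F$. The corresponding statements hold for $g_F$. Hence $U$ has a unique maximum point in $I_a$. Since $p/\nn$ ranges in a compact subset of $(0,1)$, there is a fixed compact interval $I_a'\subset I_a$ that contains this point and at whose ends $\phi_a-U\asymp\nn$. On $I_a'$ we have $\log H=-U+O(1)$ by (\ref{eq:CSZ}). As $\log H$ is convex, $\sigma_a\in I_a'$ for large $\nn$, and the first two relations follow. All the numbers $1/|x-\sigma_a|$, $x\in E\cup F$, are then of order one. By Proposition \ref{prop:one} i) so are the $|u_r|$, except that at most one for each set may be smaller. This gives the third relation.

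Let $\epsilon_a=1$ if the right endpoint of $I_a$ lies in $E$, and $\epsilon_a=-1$ otherwise. These signs alternate along the real line. Their sum over the gaps between $y\in F$ and $x\in E$ is the sign of $x-y$. By (\ref{eq:res}),
\begin{equation}\label{eq:sum}
L=\sum_{a=1}^J\epsilon_aL_{\sigma_a}.
\end{equation}
The derivations of (\ref{eq:up}) and (\ref{eq:LD}) apply at any real point outside $E\cup F$. The upper bound therefore follows from (\ref{eq:up}) and (\ref{eq:orders}).

For the lower bound we must prevent cancellation in (\ref{eq:sum}). Relabel the gaps so that $\phi_1=\phi(p,q)$. Redefine $H,\sigma_a,\delta_a,N_a$ using the distances $(p+J-1,q)$. Relations (\ref{eq:orders}) remain valid with the same $\phi_a$. Let $X,Y$ be the pair given by Proposition \ref{prop:shift} at $\sigma_1$ for these distances, and put
\[
\chi(z)=\prod_{a=2}^J\frac{z-\sigma_a}{\sigma_1-\sigma_a}.
\]
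The coefficients of $\chi$ are bounded. The measure $\chi\mu_X$ has bounded total variation and annihilates the polynomials of degree less than $p$. By Proposition \ref{prop:exact}, $|L(\chi\mu_X,\mu_Y)|=O(W)$. As in the proof of Proposition \ref{prop:one} ii), we have $C_{\chi\mu_X}=\chi C_{\mu_X}$. By that proposition, replacing $\chi(\sigma_a+\imath\omega)$ with $\chi(\sigma_a)$ in the integral $L_{\sigma_a}(\chi\mu_X,\mu_Y)$ causes an error of at most a constant times
\[
H(\sigma_a)\int_{-\infty}^\infty|\omega|(1+|\omega|)^J(1+\omega^2/\delta_a^2)^{-N_a/2}\dd\omega=O(e^{-\phi_1}/\nn).
\]
After this replacement only the term $a=1$ remains in (\ref{eq:sum}). By (\ref{eq:LD}),
\[
|L(\chi\mu_X,\mu_Y)|=H(\sigma_1)D(v)+O(e^{-\phi_1}/\nn).
\]
For large $\nn$, Proposition \ref{prop:D} applies to the vector $\delta_1v/2$, with $V\asymp\nn$. So $D(v)$ is at least a positive constant times $\nn^{-1/2}$, and the lower bound follows.
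\end{proof}

We turn to the Kronecker sum of $d$ real symmetric banded matrices $M_1,\dots,M_d$, with spectra in compact sets $E_r\subset(0,\infty)$. Let $W_d$ be the supremum of the modulus of an entry of its inverse with distances $p_1,\dots,p_d\ge0$, where $E_r$ has more than $p_r$ points. Following \cite{BS}, we pass to the exponential. For $0<\tau<\tau'$ define
\[
h_X(\tau)=\Big|\int e^{-\tau x}\dd\mu_X(x)\Big|,\qquad
\Psi_r(\tau,\tau')=\sup_{X\subset E_r,\ |X|=p_r+1}\sqrt{h_X(\tau)h_X(\tau')}.
\]
The next result is less explicit than Proposition \ref{prop:main}, but it separates the summands with a loss that does not depend on $d$.

\begin{proposition}\label{prop:d}
With the notation above,
\[
B\le W_d\le eB,\qquad B=\sup_{0<\tau<\tau'}(\tau'-\tau)\prod_{r=1}^d\Psi_r(\tau,\tau').
\]
If $E_r$ is an interval, then
$\Psi_r(\tau,\tau')=\frac12\min_{\theta\in\RR}{\cal E}_{p_r}\big(e^{\theta-\tau x}+e^{-\theta-\tau'x};E_r\big)$.
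\end{proposition}

\begin{proof}
The Laplace transform of $\tau\mapsto\int e^{-\tau x}\dd\mu_X$ is $\pm\gamma_X/\prod_{x\in X}(z+x)$. So this function has constant sign, and $h_X$ is $\gamma_X$ times the convolution of the exponentials $e^{-x\tau}$, $x\in X$, on $(0,\infty)$. In particular $h_X$ is positive and log-concave. The first two paragraphs of the proof of Proposition \ref{prop:exact} apply to the kernel $1/(x_1+\dots+x_d)$, one variable at a time. They give
\[
W_d=\max_{X_1,\dots,X_d}\int_0^\infty f(\tau)\dd\tau,\qquad f=h_{X_1}\cdots h_{X_d}.
\]
Put $B_f=\sup_{\tau<\tau'}(\tau'-\tau)\sqrt{f(\tau)f(\tau')}$, so that $B=\sup_fB_f$. We use two standard estimates for the log-concave function $f$. First, Jensen's inequality on $[\tau,\tau']$ gives $B_f\le\int f$. Second, normalize $\sup f=1$, and let $l(s)$ be the length of the interval $\{f\ge e^{-s}\}$. The function $l$ is concave for $s>0$, so
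\[
\int_0^\infty f=\int_0^\infty l(s)e^{-s}\dd s\le l(1)\le eB_f .
\]
This proves the two-sided bound.

By (\ref{eq:alt}), the approximation error in the last assertion equals $\max_X(e^\theta h_X(\tau)+e^{-\theta}h_X(\tau'))$. This is a convex and coercive function of $\theta$, and it is at least $2\Psi_r(\tau,\tau')$. On an interval the maximizing $X$ is unique. This is clear for $p_r=0$. For $p_r\ge1$, the derivative of order $p_r$ of the error function has no zeros, so by Rolle's theorem the error has at most $p_r+1$ extreme points. At the minimizing $\theta$, the limiting argument of Proposition \ref{prop:shift} then shows that $e^\theta h_X(\tau)-e^{-\theta}h_X(\tau')$ is both nonnegative and nonpositive. The minimum therefore equals $2\sqrt{h_X(\tau)h_X(\tau')}$, which is at most $2\Psi_r(\tau,\tau')$.
\end{proof}

\section{Conclusions}
For a positive definite Kronecker sum of two real symmetric banded matrices, two Chebyshev problems at a single real shift determine the worst-case entry of the inverse within a factor $7$, for arbitrary spectral sets. The factor tends to one as $N$ grows. For fixed intervals this gives the exact asymptotic constant when $\min\{p,q\}^2/\max\{p,q\}\to\infty$. For indefinite sums with spectra in finite unions of intervals and comparable distances, we have found the sharp order but not the constant. Sharpness refers throughout to the worst case at a given position: the extremal matrices depend on $p$ and $q$, and the inverse of a particular matrix may decay faster.

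\section*{Appendix}
This appendix contains the proof of Proposition \ref{prop:D}. Its first step follows the method of Tang \cite{Ta}, who proved that a centered combination of independent exponential variables with unit variance has density at least $1/e$ at zero. We normalize the largest coefficient instead of the variance, which leads to a comparison with a gamma density and to the constant $\sqrt{2\pi}$.

\begin{proof}
Zero components of $c$ can be discarded.

\emph{Step 1.} We claim that every nonzero vector $c$ with $\sum_rc_r=0$ satisfies
\begin{equation}\label{eq:centered}
D(c)\ge\Big[2\pi\Big(\sum_rc_r^2+\tfrac15\max_rc_r^2\Big)\Big]^{-1/2}.
\end{equation}
By homogeneity we may assume $\max_r|c_r|=1$, so that $V=\sum_rc_r^2\ge1$. For $z=x+\imath y$ with $y>0$, and with the principal logarithm, let
\[
\Phi(z)=\sum_r\big(-c_rz-\log(1-c_rz)\big).
\]
Then $e^{\Phi(z)}=\prod_r(1-c_rz)^{-1}$, and
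\begin{equation}\label{eq:Phi}
\Phi'(z)=z\sum_r\frac{c_r^2}{1-c_rz},\qquad{\rm Im}\,\Phi'(z)=y\sum_r\frac{c_r^2}{|1-c_rz|^2}>0 .
\end{equation}
The imaginary part of each summand of $\Phi$ is strictly increasing in $x$. The limits of ${\rm Im}\,\Phi$ as $x\to+\infty$ and $x\to-\infty$ are $\pi\,\#\{r:c_r>0\}>0$ and $-\pi\,\#\{r:c_r<0\}<0$. Hence ${\rm Im}\,\Phi=0$ defines a smooth curve $z(y)=x(y)+\imath y$, $y>0$.

For $0<y<\pi$, the $r$-th summand is real at $x=(1-c_ry\cot(c_ry))/c_r$. The function $\zeta(y)=1-y\cot y$ is a power series in $y^2$ with positive coefficients and no constant term, so this value of $x$ has modulus at most $\zeta(y)$. By monotonicity, $|x(y)|\le\zeta(y)$. In particular the curve starts at the origin.

The rational function $e^\Phi$ has only real nonzero poles and is $O(|z|^{-2})$ at infinity. We can thus deform the positive imaginary axis into the curve. With the real function $\varphi(y)=\Phi(z(y))$, this gives
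\[
D(c)=\frac1\pi\,{\rm Im}\int_0^{\imath\infty}e^{\Phi(z)}\dd z=\frac1\pi\int_0^\infty e^{\varphi(y)}\dd y .
\]
Taking imaginary parts in $x'(y)+\imath=\varphi'(y)/\Phi'(z(y))$ shows that $-\varphi'=|\Phi'|^2/{\rm Im}\,\Phi'$. By (\ref{eq:Phi}) and the Cauchy--Schwarz inequality, for $0<y<\pi$,
\[
-\varphi'(y)\le V\frac{|z(y)|^2}y\le V\,\frac{\zeta(y)^2+y^2}y=V\frac{\rm d}{{\rm d}y}\Big(\zeta(y)+\log\frac y{\sin y}\Big).
\]
Since $\varphi(0+)=0$, integration yields
\[
D(c)\ge\frac1\pi\int_0^\pi\Big(\frac{\sin y}y\,e^{y\cot y-1}\Big)^V\dd y=\frac{V^Ve^{-V}}{\Gamma(V+1)}\ge\frac{e^{-1/(12V)}}{\sqrt{2\pi V}} .
\]
The equality is Hankel's formula $1/\Gamma(V)=(2\pi\imath)^{-1}\int e^ww^{-V}\dd w$ on the contour $w=V(y\cot y+\imath y)$, $|y|<\pi$. The last inequality is Stirling's bound. As $Ve^{1/(6V)}\le V+1/5$ for $V\ge1$, we obtain (\ref{eq:centered}).

\emph{Step 2.} Let $c$ satisfy the assumptions of Proposition \ref{prop:D}. Since $\sum_r|c_r|\ge V\ge1>|\sum_rc_r|$, both signs occur among the $c_r$. The convex function $\Omega(\tau)=-\sum_r\log(1-c_r\tau)$ is therefore defined on a bounded interval around zero and tends to infinity at both ends. Let $\tau$ be its minimizer, and put $\tilde c_r=c_r/(1-c_r\tau)$. Moving the line of integration from $\imath\RR$ to $\tau+\imath\RR$ gives
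\[
D(c)=e^{\Omega(\tau)}D(\tilde c),\qquad\sum_r\tilde c_r=\Omega'(\tau)=0 .
\]
The differences $\tilde c_r-c_r=\tau c_r^2/(1-c_r\tau)$ all have the same sign. Hence $\sum_r|\tilde c_r-c_r|=|\sum_rc_r|\le1/2$. It follows that $\max_r|\tilde c_r|\le3/2$ and $\sum_r\tilde c_r^2\le V+5/4$. By (\ref{eq:centered}),
\[
D(\tilde c)^{-2}\le2\pi(V+1.7).
\]

It remains to bound $\Omega(\tau)$ from below. With $\eta=1/(2V)\le1/2$,
\[
\Omega(\tau)=\tau\sum_rc_r+\sum_r\int_0^\tau\frac{c_r^2s}{1-c_rs}\dd s
\ge-\frac{|\tau|}2+V\big(|\tau|-\log(1+|\tau|)\big)\ge V\big(\eta+\log(1-\eta)\big),
\]
where the last step is a minimization over $|\tau|\ge0$. The quotient $-(\eta+\log(1-\eta))/\eta^2$ increases with $\eta$, so it is at most $4\log2-2$. Therefore $e^{-2\Omega(\tau)}\le(4/e)^{1/V}\le1+0.48/V$. Since $V\ge1$, we conclude that
\[
D(c)^{-2}\le2\pi\Big(1+\frac{0.48}V\Big)(V+1.7)=2\pi\Big(V+2.18+\frac{0.816}V\Big)\le2\pi(V+3).\qedhere
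\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} M. Benzi and M. Rinelli. Refined decay bounds on the entries of spectral projectors associated with sparse Hermitian matrices. arXiv:2110.11833, 2021.
\bibitem{BS} M. Benzi and V. Simoncini. Decay bounds for functions of Hermitian matrices with banded or Kronecker structure. \emph{SIAM J. Matrix Anal. Appl.}, 36:1263--1282, 2015. arXiv:1501.07376.
\bibitem{dBG} C. de Boor and G. H. Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.}, 21:245--260, 1978.
\bibitem{CSV} C. Canuto, V. Simoncini and M. Verani. On the decay of the inverse of matrices that are sum of Kronecker products. \emph{Linear Algebra Appl.}, 452:21--39, 2014. arXiv:1312.6631.
\bibitem{Ch} E. W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{CSZ} J. S. Christiansen, B. Simon and M. Zinchenko. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669, 2020.
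\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.
\bibitem{Fr} R. Freund. On polynomial approximations to $f_a(z)=(z-a)^{-1}$ with complex $a$ and some applications to certain non-Hermitian matrices. \emph{Approx. Theory Appl.}, 5:15--31, 1989.
\bibitem{FSS} A. Frommer, C. Schimmel and M. Schweitzer. Non-Toeplitz decay bounds for inverses of Hermitian positive definite tridiagonal matrices. \emph{Electron. Trans. Numer. Anal.}, 48:362--372, 2018.
\bibitem{Gr} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--194, 1979.
\bibitem{MS} E. Michta and G. Slade. Asymptotic behaviour of the lattice Green function. arXiv:2101.04717, 2021.
\bibitem{PS} D. Palitta and V. Simoncini. Numerical methods for large-scale Lyapunov equations with symmetric banded data. arXiv:1711.04187, 2017.
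\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{Ta} C. Tang. Simplex slicing: an asymptotically-sharp lower bound. arXiv:2403.13224, 2024.
\end{thebibliography}

\end{document}
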